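\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator*{\Res}{Res}

\title{\Large Regular Identifiability in Two Mixtures of Temporal
Exponential-Family Random Graph Models: A Square-Root Upper Bound
and an Elliptic Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mixtures of temporal exponential-family random graph models group the nodes of a network by how their ties change.
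Lee, Xue and Hunter give a condition of order $K^4$ on the number of nodes under which $K$ communities are
identifiable outside a null set. We ask what is needed for \emph{regular} identifiability, in which every mixture
with positive proportions and distinct components is identifiable and has nonsingular Fisher information. For one
transition of their stability model, we prove that $4\lceil\sqrt K\rceil+8$ nodes suffice, improving the bound $2K$
available from block model theory. We also prove that more than $K^{1/3}/2$ nodes are necessary, although counting
equations gives only a logarithmic bound. The obstruction is an explicit mixture, built from the Weierstrass elliptic
function, whose information matrix on $n$ nodes has rank $O(n^3)$ for every $K$. The two exponents for nodes do not
match, but the same arguments determine three other thresholds up to constant factors. In the stability model,
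$\Theta(\sqrt K)$ suitably chosen dyads are necessary and sufficient, as are $\Theta(K)$ transitions with unchanging
memberships on a fixed number $n\ge12$ of nodes. For one transition of the formation and persistence model, the
sparsest initial network giving regular identifiability has $\Theta(\sqrt K)$ edges.
\end{abstract}

\section{Introduction}

When a network is recorded repeatedly, its nodes can be classified by the way they gain, keep and lose ties.
\citet{lxh} do this with finite mixtures of the temporal exponential-family random graph models (ERGMs) of
\citet{hanneke} and \citet{krivitsky}. They work with two specifications, one with a stability parameter and one
with formation and persistence parameters. In both, the log-odds governing a dyad is the sum of two terms, one for
the community of each endpoint. The models are therefore latent class versions of the $\beta$-model
\citep{chatterjee}.

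Whether such a mixture can be recovered from its distribution depends on the number of nodes $n$ and the number of
communities $K$. Theorem~1 of \citet{lxh} adapts the work of \citet{amr09,amr11} and gives identifiability outside a
set of measure zero once $n$ exceeds a bound asymptotic to $K^4/16$. \citet{becker} develop the same line of argument
for dynamic block models. Moment methods give smaller bounds. \citet{celisse} identify a stochastic block model from
$2K$ nodes when its expected degrees are distinct, and \citet{grzesik} show that $2K+1$ nodes then distinguish it
from all other graphons. In the stability model the expected degrees are always distinct. To our knowledge, $2K$ is
the smallest published bound that covers all of its parameter values.

Estimation at the usual rate also depends on the Fisher information. In finite mixtures the information degenerates
when components merge \citep{chen}, and for some kernels it degenerates at special configurations of distinct
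components \citep{ho}. A theorem that discards a null set cannot detect such configurations. We call a design
\emph{regular} if every $K$-community parameter, with positive proportions and distinct components, is identifiable
and has nonsingular information.

We determine how far the condition of \citet{lxh} can be lowered if regularity is required. For one transition of the
stability model, $4\lceil\sqrt K\rceil+8$ nodes are enough. The number of distinct probabilities in the model grows
exponentially with $n$, so one might expect a logarithmic bound. Our main construction rules this out. It is a
mixture with equal proportions and distinct, bounded parameters whose information is singular whenever $K\ge8n^3$.
We do not close the gap between the exponents $1/3$ and $1/2$. The bounds do match up to constant factors for the
number of dyads followed, for the number of transitions with unchanging memberships on a fixed set of at least twelve
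nodes, and for the number of initial edges in one transition of the formation and persistence model. All our lower
bounds come from singular information. They do not produce two parameters with the same distribution.

The proofs borrow from two other subjects. For the upper bound, we form Gram matrices of rooted subgraph densities,
as in \citet{bickel}, \citet{celisse} and \citet{lovasz}. We show that the densities on $m$ nodes contain a Chebyshev
system with order $m^2$ members, of the type introduced by \citet{nikishin}; see also \citet{fidalgo}. Stars, on
which the bound $2K$ rests, supply only $m$ members. For the lower bound, we place the parameters at equally spaced
values of the argument of an elliptic function, as in Zolotarev's extremal problems \citep{akhiezer}. We then use
spaces of quasi-elliptic functions like those that \citet{gm16,gm18} use to integrate graph amplitudes over a cycle
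of a torus. What we need, and prove, is a version for finite sums with a dimension bound that does not depend on the
number of summands.

Section~\ref{sec:method} describes the models and states the upper bound. Section~\ref{sec:lower} constructs the
singular mixture. Section~\ref{sec:applications} derives the thresholds and the consequences for estimation.
The proofs are in the Appendix.

\section{Methodology}
\label{sec:method}

\subsection{Mixtures of discrete time ERGMs}

Let $\mathbf{Y}_t=(Y_{t,ij})$ be an undirected network on the nodes $1,\ldots,n$, and condition on the initial
network $\mathbf{y}_0$. The memberships $Z_1,\ldots,Z_n$ are independent, with $\pr(Z_i=k)=\pi_k$ for $1\le k\le K$.
Given the memberships and the past, the dyads are updated independently. Write
\[
q(x,y)=\frac{1}{1+xy}.
\]
The two specifications of \citet{lxh} take the following form.

\bigskip
\noindent\textbf{Example~1}:
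Community $k$ has a stability parameter $\theta_k$, and we put $x_k=\exp(\theta_k)$ and $X_i=x_{Z_i}$. The change
indicator $W_{t,ij}=|Y_{t,ij}-Y_{t-1,ij}|$ equals one with conditional probability $q(X_i,X_j)$. A design consists of
$n$, a set $G$ of dyads that are followed, and the number $R$ of transitions observed while the memberships stay
fixed. The network is \emph{fully observed} if $G$ contains every dyad.

\bigskip
\noindent\textbf{Example~2}:
Community $k$ has formation and persistence parameters $\theta_k=(\theta_k^f,\theta_k^p)$, which define $X_i^f$ and
$X_i^p$ in the same way. The indicator $W_{1,ij}=1-Y_{1,ij}$ equals one with conditional probability $q(X_i^f,X_j^f)$
if $y_{0,ij}=0$, and $q(X_i^p,X_j^p)$ if $y_{0,ij}=1$. In this example we always observe all dyads for $R=1$
transition. A design consists of $n$ and $\mathbf{y}_0$, and $G$ denotes the edge set of $\mathbf{y}_0$.

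\bigskip
\noindent\textbf{Remark 1}:
The log-likelihood of \citet{lxh} sums over the memberships separately at each of $T$ transitions. In Example~1 it is
therefore the log-likelihood of $T$ independent copies of the design with $R=1$. Their simulations keep the
memberships fixed, which is one copy of the design with $R=T$.

\bigskip
Let $H=(H_{ij})$ be a multigraph on the observed dyads with multiplicities at most $R$. In Example~1, the probability
that $W_{t,ij}=1$ at $H_{ij}$ specified times for each dyad is
\begin{equation}\label{moments}
m(H)=\E\prod_{i<j}q(X_i,X_j)^{H_{ij}}.
\end{equation}
The same formula holds in Example~2, with the appropriate superscript in each factor. By inclusion--exclusion, the
distribution of the data and the vector of all $m(H)$ are linear functions of each other. Every outcome has positive
probability, so the Fisher information has the same null space as the Jacobian of the moments \eqref{moments}.

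For a node $o$ of $H$, the \emph{rooted density} $\phi_{H,o}(x)$ is the expectation in \eqref{moments} with $X_o$
replaced by the constant $x$. It depends on the parameters through the mixing measure $\mu=\sum_k\pi_k\delta_{x_k}$.

\subsection{Parameter Identifiability}

Let $\Omega_K$ be the set of $(\bpi,\btheta)$ for which all $\pi_k$ are positive and $\theta_1,\ldots,\theta_K$ are
distinct. In Example~2 they must be distinct as pairs, so ties in one coordinate are allowed. A design is
\emph{regular for $K$} if the distribution of the data determines each point of $\Omega_K$ up to relabeling, and the
Fisher information is nonsingular throughout $\Omega_K$.

\begin{theorem}\label{thm:upper}
Let $s=\lceil\sqrt{K/R}\,\rceil$.
\begin{itemize}
\item[(a)] In Example~1 with $n\ge4s+8$, there is a set of at most $5s+10$ dyads such that every design following
these dyads for $R$ transitions is regular for $K$. In particular, the fully observed network is regular for $K$.
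\item[(b)] In Example~2, where $R=1$, if $n\ge8s+15$ then some initial network with at most $5s+10$ edges is regular
for $K$.
\end{itemize}
In these designs, no point of $\Omega_K$ has the same distribution as a point of $\Omega_{K'}$ with $K'\ne K$.
\end{theorem}

\noindent\textbf{Remark 2}:
A sublinear bound depends on the link function. If $q(x,y)$ is replaced by $xy$ with $x,y\in(0,1)$, one transition
reveals only the first $n-1$ moments of $\mu$. There are $2K-1$ parameters, so $2K$ nodes are then necessary.

\bigskip
\noindent\textbf{Remark 3}:
The trade network analyzed by \citet{lxh} has $58$ nodes. At that size, their condition covers $K\le2$ and the bound
of \citet{celisse} covers $K\le29$. Theorem~\ref{thm:upper}(a) with $R=1$ covers $K\le144$.

\section{A Mixture with Singular Information}
\label{sec:lower}

In the fully observed Example~1 with $R=1$, the probability of the graph $(W_{1,ij})$ depends only on its sorted
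degree sequence. There are $(c+o(1))4^n/n^{3/4}$ such sequences, for a constant $c>0$ \citep{balister}. Comparing
this number with $2K-1$ shows only that $n\ge(1/2+o(1))\log_2K$ is necessary. We now give a mixture at which the
gradients of these probabilities span a space of polynomial dimension.

Let $\wp$ be the Weierstrass function with periods $1$ and $\sqrt{-1}$. Define
\begin{equation}\label{example}
\xi(z)=\frac{\wp(z)+2\wp(1/2)}{2\wp(z)-\wp(1/2)},\qquad
\theta_k^*=\log\xi\Big(\frac{2k-1}{4K}\Big),\qquad \pi_k^*=\frac1K .
\end{equation}
On $[0,1/2]$ the function $\xi$ increases strictly from $1/2$ to $3$. The $\theta_k^*$ are thus distinct and lie in
$(-\log2,\log3)$. The mixture does not depend on the design.

\begin{theorem}\label{thm:lower}
Suppose that $G$ has $e\ge1$ edges and that its largest connected component has $\nu$ nodes.
\begin{itemize}
\item[(a)] In Example~1, the Fisher information at $(\bpi^*,\btheta^*)$ has rank at most $48R\nu e$, for every $K$.
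If $K>16R\nu e$, the information for $\bpi$ is singular even when $\btheta$ is known.
\item[(b)] In Example~2, take $\bpi=\bpi^*$, $\theta_k^p=\theta_k^*$ and $\theta_k^f=0$. If $K>16\nu e$, the
information for $\bpi$ is singular even when $\btheta$ is known, however large $n$ is.
\end{itemize}
\end{theorem}

The theorem follows from a bound on the span of all rooted densities.

\begin{proposition}\label{prop:span}
Let $\nu,h\ge1$, and let $\mu$ be the uniform measure on the points $x_k=\exp(\theta_k^*)$. As $(H,o)$ ranges over all
rooted loopless multigraphs with at most $\nu$ nodes and at most $h$ edges, counted with multiplicity, the vectors
$(\phi_{H,o}(x_k))_{1\le k\le K}$ span a space of dimension at most $16\nu h$.
\end{proposition}

The reason is that the map $x\mapsto-1/x$, which locates the poles of $q$, becomes a translation in the variable $z$.
Averaging over a membership becomes a sum over an arithmetic progression, which can be evaluated by residues. On the
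progression itself, $K$ enters the result only through constant coefficients.

\bigskip
\noindent\textbf{Remark 4}:
Theorem~\ref{thm:lower} concerns particular parameter values, so it places no limit on results that allow an
exceptional null set. In part~(b) the communities differ only in persistence.

\section{Applications to Design and Estimation}
\label{sec:applications}

\subsection{Nodes, transitions and dyads}

Together, the two theorems bound the size of the smallest regular design.

\begin{corollary}\label{cor:design}
Let $K\ge2$.
\begin{itemize}
\item[(a)] In the fully observed Example~1 with $R$ given, the least number of nodes $n_*$ that is regular for $K$
satisfies
\[
\tfrac12(K/R)^{1/3}<n_*\le4\big\lceil\sqrt{K/R}\,\big\rceil+8 .
\]
\item[(b)] In the fully observed Example~1 with $n\ge12$ given, the least number of transitions $R_*$ that is regular
for $K$ satisfies
\[
\frac{K}{8n^3}<R_*\le\Big\lceil\frac{K}{\lfloor n/4-2\rfloor^2}\Big\rceil .
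\]
\item[(c)] Let $e_*$ be the least size of $G$ among designs that are regular for $K$, with $R$ given and $n$
unrestricted. In Example~1, and in Example~2 with $R=1$,
\[
\tfrac14\sqrt{K/R}-\tfrac12<e_*\le5\big\lceil\sqrt{K/R}\,\big\rceil+10 .
\]
\end{itemize}
\end{corollary}

Part~(b) gives $R_*=\Theta(K)$ for fixed $n$. Part~(c) determines the order of $e_*$ jointly in $K$ and $R$, since
$e_*\ge1$. The exact order in part~(a) remains open.

\subsection{Rates of estimation}

Singular information slows the estimation of the mixing proportions. We use the Euclidean loss, as in the
simulations of \citet{lxh}, and label the communities in increasing order of $\theta_k$.

\begin{corollary}\label{cor:rates}
Fix $n\ge2$ and $K$. Suppose that $T$ transitions of Example~1 are fully observed, with memberships drawn afresh at
each transition.
\begin{itemize}
\item[(a)] If $n\ge4\lceil\sqrt K\rceil+8$, there is an estimator of $(\bpi,\btheta)$ whose error is $O_p(T^{-1/2})$ at
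each point of $\Omega_K$.
\item[(b)] If $K\ge8n^3$, there are positive constants $c$ and $C$, depending on $n$ and $K$, such that for every $T$
and every estimator $\hat{\bpi}$,
\[
\sup_{\|\bpi-\bpi^*\|\le CT^{-1/4}}\E_{\bpi,\btheta^*}\|\hat{\bpi}-\bpi\|\ge c\,T^{-1/4}.
\]
\end{itemize}
\end{corollary}

In part~(b) the number of communities is correctly specified, and their parameters are distinct and known.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

For a finitely supported probability measure $\mu$ on $(0,\infty)$, put
\[
f_0=1,\qquad f_j(x)=\int q(x,y)f_{j-1}(y)\,d\mu(y).
\]
Thus $f_j$ is the density of a path with $j$ edges rooted at one end. The following lemma is the classical
sign-change argument for Nikishin systems, written out for finite supports.

\begin{lemma}\label{lem:nikishin}
Let $A,b\ge0$ be integers. At any $(A+1)(b+1)$ or fewer distinct atoms $x$ of $\mu$, the vectors
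$(x^if_j(x))_{0\le i\le A,\,0\le j\le b}$ are linearly independent.
\end{lemma}

\begin{proof}
For a nonzero signed measure $v$ on the atoms of $\mu$, let $S(v)$ be the number of sign changes of its nonzero
masses, read from left to right. Some polynomial of degree $S(v)$ has the same signs as these masses. Hence
\begin{equation}\label{signs}
S(v)\ge D+1\quad\text{if $v$ annihilates all polynomials of degree at most $D$.}
\end{equation}
It suffices to show that $S(v)\ge(A+1)(b+1)$ whenever $v$ annihilates all the functions $x^if_j$ in the statement,
because $v$ then has more than $(A+1)(b+1)$ atoms. We use induction on $b$. The case $b=0$ is \eqref{signs}.

Let $b\ge1$ and $\hat v(y)=\int q(x,y)\,dv(x)$. Suppose that $y_1,\ldots,y_r$ are distinct positive zeros of $\hat v$.
By partial fractions, $v$ annihilates $p(x)/\prod_l(1+xy_l)$ for every polynomial $p$ of degree at most $A+r$. The
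denominator is positive, so \eqref{signs} gives $r\le S(v)-A-1$. In particular, $\hat v$ does not vanish at every atom
of $\mu$. The measure $dv_1(y)=y^{-A}\hat v(y)\,d\mu(y)$ is therefore nonzero, and
\[
S(v_1)\le S(v)-A-1 .
\]
The difference $x^iq(x,y)-(-1/y)^iq(x,y)$ is a polynomial in $x$ of degree less than $i$. For $0\le i\le A$ and
$1\le j\le b$ it follows that
\[
0=\int x^if_j(x)\,dv(x)=\int(-1/y)^i\hat v(y)f_{j-1}(y)\,d\mu(y)=(-1)^i\int y^{A-i}f_{j-1}(y)\,dv_1(y).
\]
The induction hypothesis gives $S(v_1)\ge(A+1)b$, which completes the step.
\end{proof}

\noindent\textbf{Step 1: obtaining the powers of $x$.}
Set $a=\lceil s/2\rceil$, $b=s-1$ and $A=2aR$. Then
\begin{equation}\label{enough}
(A+1)(b+1)\ge(sR+1)s\ge K+1 .
\end{equation}
Let $\Gamma$ be the graph formed by the following pieces, which share only a root $o$:
\begin{itemize}
\item $a$ triangles through $o$;
\item a path of $b$ edges starting at $o$;
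\item an edge $oo'$, together with a triangle on $o'$ and two new nodes.
\end{itemize}
It has $2a+b+3$ nodes besides $o$, and $3a+b+4$ edges. A \emph{feature} is a linear combination, with coefficients
not depending on $\mu$, of densities $\phi_{H,o}$, where $H$ is supported on $\Gamma$ and has multiplicities at most
$R$. A product of features supported on different pieces is a feature, since the memberships are independent.

Define the positive quantities
\[
g(x)=\iint\big[yy'\,q(x,y)\,q(x,y')\,q(y,y')\big]^R\,d\mu(y)\,d\mu(y'),\qquad \kappa=\int y\,g(y)\,d\mu(y).
\]
For $0\le i\le R$ we have $x^{2i}(yy')^R=(xy)^i(xy')^i(yy')^{R-i}$. Since $xy\,q(x,y)=1-q(x,y)$, the integrand of
$x^{2i}g(x)$ is a polynomial of degree at most $R$ in each of the three values of $q$. So $x^{2i}g$ is a feature of one
triangle, and $x^{2i}g^a$ is a feature of the $a$ triangles for $0\le i\le aR$.

For odd powers we use the identity $xy=1-q(x,y)+x^2y^2q(x,y)$. For $0\le i<aR$ it gives
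\[
\kappa\,x^{2i+1}g(x)^a=x^{2i}g(x)^a\int[1-q(x,y)]\,g(y)\,d\mu(y)+x^{2i+2}g(x)^a\int q(x,y)\,y^2g(y)\,d\mu(y).
\]
Both integrals are features of the last piece. After multiplying by a path density, we find that
\[
\phi_{ij}(x)=\kappa^{\,i\bmod2}\,x^i\,g(x)^a f_j(x),\qquad 0\le i\le A,\quad 0\le j\le b,
\]
are all features. Let $\bphi(x)$ be the column vector that lists the constant $1$ and the $\phi_{ij}(x)$. By
Lemma~\ref{lem:nikishin} and \eqref{enough}, for every finitely supported $\mu$, the values of $\bphi$ at any $K+1$ or
fewer atoms are linearly independent.

\medskip
\noindent\textbf{Step 2: recovering the parameters.}
Let $\Gamma^*$ consist of two copies of $\Gamma$ and one more edge, all sharing only the root. It has
$4a+2b+8\le4s+8$ nodes and $6a+2b+9\le5s+10$ edges. If these dyads are followed, then
\[
M_0=\sum_k\pi_k\,\bphi(x_k)\bphi(x_k)'\qquad\text{and}\qquad
M_1=\sum_k\pi_k\,f_1(x_k)\,\bphi(x_k)\bphi(x_k)'
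\]
are fixed linear functions of the moments \eqref{moments}. The rank of $M_0$ equals $K$ on $\Omega_K$. It is smaller
on $\Omega_{K'}$ for $K'<K$, and at least $K+1$ for $K'>K$. This proves the last assertion of the theorem for
Example~1.

On $\Omega_K$, write $M_0=B'\Pi B$ and $M_1=B'\Pi DB$, where $B$ has rows $\bphi(x_k)'$, $\Pi=\mathrm{diag}(\pi_k)$ and
$D=\mathrm{diag}(f_1(x_k))$. The diagonal entries of $D$ are distinct because $f_1$ is strictly decreasing. Since
$B$ has rank $K$, there is a set $J$ of $K$ indices for which the submatrix $M_0[J,J]$ is invertible. For any such $J$,
the corresponding columns $B_J$ form an invertible matrix, and
\[
M_0[J,J]^{-1}M_1[J,J]=B_J^{-1}DB_J .
\]
Let $P_k$ be the spectral projection of this matrix for the simple eigenvalue $f_1(x_k)$. Substitution gives
\begin{equation}\label{recover}
M_0[\,\cdot\,,J]\;P_k\;M_0[J,J]^{-1}M_0[J,\,\cdot\,]=\pi_k\,\bphi(x_k)\bphi(x_k)' .
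\end{equation}
The first coordinate of $\bphi$ is $1$, so \eqref{recover} determines $\pi_k$ and $\bphi(x_k)$. It also determines
$\theta_k=\frac12\log[\phi_{20}(x_k)/\phi_{00}(x_k)]$. This proves identifiability.

Each of these operations is smooth in a neighborhood of the given pair $(M_0,M_1)$. The map from parameters to moments
thus has a smooth local left inverse. Its Jacobian is injective, and part~(a) follows.

\medskip
\noindent\textbf{Step 3: Example~2.}
Take two copies of $\Gamma^*$ that share only the root. They use at most $8s+15$ nodes. Let $\mathbf{y}_0$ consist of
the edges of the first copy. That copy is then governed by the persistence parameters, and the second by the formation
parameters.

Construct $\bphi^f,f_1^f$ and $\bphi^p,f_1^p$ from the two marginal mixing measures, and replace $\bphi(x_k)$ by
$\bphi^f(x_k^f)\otimes\bphi^p(x_k^p)$. Among any $K+1$ or fewer distinct pairs, the distinct first coordinates give
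independent vectors, and so do the distinct second coordinates. The tensor products are therefore independent.

Replace $f_1(x_k)$ by $f_1^f(x_k^f)+\lambda f_1^p(x_k^p)$, where $\lambda$ is chosen to make these $K$ numbers
distinct at the parameter under consideration. They stay distinct nearby. They are also distinct at any point of
$\Omega_K$ with the same distribution, because they are the eigenvalues of the same matrix. Step~2 now applies
unchanged and proves the remaining assertions. \qed

\section{Proof of Proposition~\ref{prop:span}}

Put $\tau=\sqrt{-1}$, $\Lambda=\ZZ+\tau\ZZ$, $\omega=(1+\tau)/2$ and $\Lambda'=\Lambda+\omega\ZZ$. An
\emph{admissible form} on $\CC^r$ is a nonzero multiple of
\[
z_i-z_j-\lambda\quad(i\ne j)\qquad\text{or}\qquad z_i+z_j-\lambda\quad(i=j\text{ allowed}),\qquad\lambda\in\Lambda'.
\]
Let $\Delta_i$ be the forward difference with step $\tau$ in $z_i$. For $\ell\ge0$ and $w\ge1$, let $\cQ_r(\ell,w)$ be
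the vector space of meromorphic functions $F$ on $\CC^r$ with the following properties.
\begin{itemize}
\item[(Q1)] $F$ has period $1$ in each variable.
\item[(Q2)] Every product of $\ell+1$ of the operators $\Delta_i$ annihilates $F$. Equivalently, for generic $z$, the
function $\mathbf{m}\mapsto F(z+\tau\mathbf{m})$ is a polynomial on $\ZZ^r$ of degree at most $\ell$.
\item[(Q3)] Near each point, $F$ is a finite sum of terms, each of which is a holomorphic function divided by a
product of at most $w$ admissible forms.
\end{itemize}
Repeated factors are allowed in (Q2) and (Q3). All three properties are preserved by translations in $\Lambda^r$.

\begin{lemma}\label{lem:basic}
We have $\dim\cQ_1(\ell,w)\le8w(\ell+1)$ and $q(\xi(z_1),\xi(z_2))\in\cQ_2(0,2)$.
\end{lemma}

\begin{proof}
The space $\cQ_1(0,w)$ consists of the elliptic functions whose poles lie among the eight points of
$\frac12\Lambda'/\Lambda$ and have order at most $w$. Its dimension is $8w$. For $\ell\ge1$, the operator $\Delta_1$
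maps $\cQ_1(\ell,w)$ into $\cQ_1(\ell-1,w)$ with kernel $\cQ_1(0,w)$. The first claim follows by induction.

For the square lattice, $\wp(\omega)=0$ and $\wp(\tau/2)=-\wp(1/2)$. The half-period addition formula gives
$\wp(z)\wp(z+\omega)=-\wp(1/2)^2$, and substituting in \eqref{example} gives
\[
\xi(z+\omega)=-1/\xi(z).
\]
Write $\xi=\xi_1/\xi_0$ with entire functions that have no common zero. Then
\[
q(\xi(z_1),\xi(z_2))=\frac{\xi_0(z_1)\xi_0(z_2)}{\xi_0(z_1)\xi_0(z_2)+\xi_1(z_1)\xi_1(z_2)} .
\]
The denominator vanishes exactly when $\xi(z_1)=\xi(z_2+\omega)$ in $\CC\cup\{\infty\}$. Since $\xi$ is an even elliptic
function of order two, this happens exactly on the lines $z_1\pm z_2\in\omega+\Lambda$, and the zero is simple at a
generic point of each line. At most two of the lines pass through any point. The denominator is therefore locally a
nonvanishing holomorphic function times at most two admissible forms. This proves (Q3), and (Q1) and (Q2) hold because
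$\xi$ is elliptic.
\end{proof}

The next lemma eliminates one variable by summation. The space in which the result lies does not depend on the number
$N$ of summands.

\begin{lemma}\label{lem:sum}
Let $r\ge2$, $N\ge1$ and $F\in\cQ_r(\ell,w)$. Let $c\in\RR^r$ be such that no admissible form vanishes at any point of
$c+N^{-1}\ZZ^r$. Then there is $\widetilde F\in\cQ_{r-1}(\ell+1,w)$ such that
\[
\sum_{k=1}^NF(z,c_r+k/N)=\widetilde F(z)\qquad\text{for all }z\in(c_1,\ldots,c_{r-1})+N^{-1}\ZZ^{r-1}.
\]
\end{lemma}

\begin{proof}
\emph{Summation kernels.}
In this proof, $\pi$ is the circle constant and $\mathrm{i}=\sqrt{-1}$. Let $\vartheta_N$ be the odd Jacobi theta
function with simple zeros on $\ZZ+N\tau\ZZ$. It satisfies
\[
\vartheta_N(u+1)=-\vartheta_N(u),\qquad
\vartheta_N(u+N\tau)=-\exp(-\pi\mathrm{i}N\tau-2\pi\mathrm{i}u)\,\vartheta_N(u).
\]
With $\beta=\log(1+t)/(2\pi\mathrm{i})$, expand Kronecker's function \citep{weil} around $t=0$:
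\[
\frac{N\vartheta_N'(0)\,\vartheta_N(N\zeta+\beta)}{\vartheta_N(N\zeta)\,\vartheta_N(\beta)}
=\sum_{j\ge-1}\alpha_{N,j}(\zeta)\,t^j .
\]
The left side has period $1/N$ in $\zeta$ and residue $1$ at $\zeta=0$. It is divided by $1+t$ when $\zeta$ is replaced
by $\zeta+\tau$. Comparing coefficients, we obtain $\alpha_{N,-1}=2\pi\mathrm{i}N$ and, for $j\ge0$, the following facts.
\begin{itemize}
\item The function $\alpha_{N,j}$ has period $1/N$. Its poles are at most simple and lie in $N^{-1}\ZZ+\tau\ZZ$.
\item Its residue at $0$ is $1$ if $j=0$, and $0$ otherwise.
\item It satisfies $\alpha_{N,j}(\zeta+\tau)+\alpha_{N,j-1}(\zeta+\tau)=\alpha_{N,j}(\zeta)$. Consequently
$\alpha_{N,j}(\zeta+\tau m)$ is a polynomial in $m\in\ZZ$ of degree at most $j+1$.
\end{itemize}

\emph{A residue formula.}
Fix $z$ in the grid of the statement. Put $F_j=\Delta_r^jF$ and
\[
\psi_j(\zeta)=\alpha_{N,j}(\zeta-c_r)-N\alpha_{1,j}(\zeta),\qquad
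\Psi(\zeta)=\sum_{j=0}^{\ell}\psi_j(\zeta)F_j(z,\zeta).
\]
No admissible form in the first $r-1$ variables vanishes at $z$, so $\Psi$ is a meromorphic function of $\zeta$. It has
period $1$. Since $\psi_{-1}=0$ and $F_{\ell+1}=0$, we also have
\begin{align*}
\Psi(\zeta+\tau)&=\sum_{j=0}^{\ell}\psi_j(\zeta+\tau)\,[F_j(z,\zeta)+F_{j+1}(z,\zeta)]\\
&=\sum_{j=0}^{\ell}[\psi_j(\zeta+\tau)+\psi_{j-1}(\zeta+\tau)]\,F_j(z,\zeta)=\Psi(\zeta).
\end{align*}
Thus $\Psi$ is elliptic, and its residues modulo $\Lambda$ sum to zero.

Let $\mathcal P$ be the list of affine functions of $z$ consisting of $\pm z_i$ and $\pm z_i+\omega$ for $i<r$, and of
eight constants representing $\frac12\Lambda'/\Lambda$. Modulo $\Lambda$, every pole of $\Psi$ is one of the points
$p(z)$ with $p\in\mathcal P$, or one of the points $c_r+k/N$ with $1\le k\le N$. The hypothesis on $c$ makes all these
points distinct modulo $\Lambda$. The residue at $c_r+k/N$ is $F(z,c_r+k/N)$.

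As $z$ moves through the grid, $p(z)$ changes by multiples of $1/N$. Hence the function
\[
A_{p,j}(\epsilon)=\alpha_{N,j}\big(p(z)-c_r+\epsilon\big)
\]
is the same for every grid point $z$. It is holomorphic near $\epsilon=0$. On the grid, the sum in the statement
therefore equals
\begin{equation}\label{residue}
\widetilde F(z)=\sum_{p\in\mathcal P}\sum_{j=0}^{\ell}\Res_{\epsilon=0}
\Big\{\big[N\alpha_{1,j}(p(z)+\epsilon)-A_{p,j}(\epsilon)\big]\,F_j\big(z,p(z)+\epsilon\big)\Big\}.
\end{equation}
With the functions $A_{p,j}$ held fixed, \eqref{residue} defines $\widetilde F$ at every $z\in\CC^{r-1}$ where no
admissible form vanishes.

\emph{Verification of (Q1)--(Q3).}
Property (Q1) is immediate. When $z$ is replaced by $z+\tau\mathbf{m}$, the square bracket in \eqref{residue} is a
polynomial in $\mathbf{m}$ of degree at most $j+1$, and the other factor has degree at most $\ell-j$. Any $\ell+2$
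differences thus annihilate their product, and also its residue. This is (Q2) with $\ell+1$ in place of $\ell$.

For (Q3), substitute $z_r=p(z)+\epsilon$ in an admissible form on $\CC^r$. The result is $L(z)+\gamma\epsilon$, where
$L$ is either an admissible form on $\CC^{r-1}$ or a constant, and $\gamma\ne0$ if $L\equiv0$. The function
$\alpha_{1,j}(z_r)$ has at most simple poles, on $\Lambda$, so it adds at most one admissible form to a denominator.
Near any point $(z^0,0)$, the expression in braces is therefore a finite sum of terms
\[
\frac{\eta(z,\epsilon)}{\epsilon^{d}\prod_{i=1}^{d'}\big(L_i(z)+\gamma_i\epsilon\big)},\qquad d+d'\le w+1,
\]
with $\eta$ holomorphic and each $L_i$ admissible. Factors in which $L$ is a nonzero constant have been absorbed into
$\eta$. If $d=0$, the residue is zero. Otherwise it is obtained by removing $\epsilon^d$, differentiating $d-1$ times
in $\epsilon$, setting $\epsilon=0$ and dividing by $(d-1)!$. Each resulting term has at most $d'+d-1\le w$ admissible
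forms in its denominator. So $\widetilde F$ extends meromorphically to $\CC^{r-1}$ and satisfies (Q3).
\end{proof}

We can now prove the proposition. Add isolated nodes so that $H$ has exactly $\nu$ nodes, and let node $1$ be the
root. By Lemma~\ref{lem:basic},
\[
F(z_1,\ldots,z_\nu)=\prod_{i<j}q(\xi(z_i),\xi(z_j))^{H_{ij}}\in\cQ_\nu(0,2h).
\]
This function is continuous on $\RR^\nu$, because $\xi$ maps $\RR$ into $[1/2,3]$.

Put $N=2K$, $c_1=1/(4K)$ and $\zeta_l=(2l-1)/(4K)$ for $1\le l\le K$. We have $\Lambda'\cap\RR=\ZZ$, and $2z$ is not an
integer for $z\in c_1+N^{-1}\ZZ$. Hence no admissible form in $z_1$ alone vanishes on this progression. Let
$V\subset\CC^K$ be the image of $\cQ_1(\nu-1,2h)$ under evaluation at $\zeta_1,\ldots,\zeta_K$. It does not depend on
$H$, and Lemma~\ref{lem:basic} gives $\dim V\le16\nu h$.

The hypothesis of Lemma~\ref{lem:sum} holds for all real $(c_2,\ldots,c_\nu)$ outside countably many hyperplanes. For
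such a choice, $\nu-1$ applications of the lemma show that
\begin{equation}\label{vector}
\Big(N^{1-\nu}\sum_{k_2,\ldots,k_\nu=1}^{N}F\big(\zeta_l,\,c_2+k_2/N,\ldots,c_\nu+k_\nu/N\big)\Big)_{1\le l\le K}\in V .
\end{equation}
Since $V$ is closed and $F$ is continuous on $\RR^\nu$, \eqref{vector} also holds when $c_2=\cdots=c_\nu=c_1$. The
function $\xi$ is even and has period $1$, so the $N$ numbers $\xi(c_1+k/N)$ list each of $x_1,\ldots,x_K$ exactly
twice. The vector in \eqref{vector} is then $(\phi_{H,1}(x_l))_l$. Real vectors that are independent over $\RR$ are
independent over $\CC$, so their real span has dimension at most $16\nu h$. \qed

\section{Proofs of Theorem~\ref{thm:lower} and the Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In Example~1, write $m(H)$ as a sum over the memberships, and regard it as a polynomial in unconstrained
$\pi_1,\ldots,\pi_K$. Differentiation gives
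\[
\frac{\partial m(H)}{\partial\pi_k}=\sum_{i=1}^n\phi_{H,i}(x_k),\qquad
\frac{\partial m(H)}{\partial\theta_k}=\pi_k\sum_{i=1}^nx_k\,\frac{d\phi_{H,i}}{dx}(x_k).
\]
Each $\phi_{H,i}$ is a constant multiple of the rooted density of the component of $H$ that contains $i$. This
component has at most $\nu$ nodes and at most $Re$ edges. By Proposition~\ref{prop:span}, at $(\bpi^*,\btheta^*)$ all
gradients in $\bpi$ lie in one space of dimension at most $16R\nu e$. The edgeless graph shows that this space contains
$(1,\ldots,1)$.

If $K>16R\nu e$, choose a nonzero $\mathbf{v}\in\RR^K$ orthogonal to the space. Then $\sum_kv_k=0$, so $\mathbf{v}$ is
tangent to the simplex. Every moment has derivative zero in the direction $\mathbf{v}$, and the information for $\bpi$
is singular.

We also have $x\,\partial q/\partial x=q^2-q$ and $\pi_k^*=1/K$. The gradients in $\btheta$ are thus linear
combinations of rooted densities with at most $\nu$ nodes and $Re+1$ edges. The full Jacobian has rank at most
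$16\nu Re+16\nu(Re+1)\le48R\nu e$. This proves (a).

In part~(b), each formation dyad contributes the factor $1/2$ to \eqref{moments}, whatever the memberships are. As a
function of $\bpi$, every moment is a constant multiple of a moment of Example~1 on $G$ with $R=1$. The same direction
$\mathbf{v}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:design}]
The upper bounds follow from Theorem~\ref{thm:upper}. A design with empty $G$ is not regular, because its distribution
does not depend on the stability parameters in Example~1 or on the persistence parameters in Example~2. For any other
regular design, Theorem~\ref{thm:lower} gives $K\le16R\nu e$. If the network is fully observed, then
$K\le8Rn^2(n-1)<8Rn^3$, which gives (a) and (b). In general $\nu\le e+1$, so $K<16R(e+1/2)^2$, which gives (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The $T$ graphs of changes are independent and identically distributed. For (a), estimate $M_0$ and $M_1$ by sample
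averages, choose $J$ to maximize $|\det\hat M_0[J,J]|$, and apply \eqref{recover}. Use an arbitrary value if the
procedure is undefined. With probability tending to one, the true matrix $M_0[J,J]$ is invertible for the chosen $J$.
There are finitely many such sets $J$, and for each of them the procedure is smooth near $(M_0,M_1)$. The error is
therefore $O_p(T^{-1/2})$.

For (b), take $\mathbf{v}$ from the proof of Theorem~\ref{thm:lower}, with $\|\mathbf{v}\|=1$. Let $\mathsf P_\epsilon$ be
the distribution of one graph of changes at $(\bpi^*+\epsilon\mathbf{v},\btheta^*)$. Each of its finitely many
probabilities is a polynomial in $\epsilon$ that is positive at $0$ and has derivative zero there. Hence
\[
\mathrm{KL}(\mathsf P_\epsilon,\mathsf P_0)\le\chi^2(\mathsf P_\epsilon,\mathsf P_0)=O(\epsilon^4).
\]
Take $\epsilon=CT^{-1/4}$ with $C<1/K$ sufficiently small. By Pinsker's inequality, the two distributions of the whole
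sample are within total variation distance $1/2$. The risks of any estimator at the two parameters then sum to at
least $\epsilon/2$, so one of them is at least $\epsilon/4$.
\end{proof}

\end{document}
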